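# OPTIMAL DESIGNS FOR NONPARAMETRIC FUNCTIONAL ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $f$ be a regression function in a Hölder ball of order $p$ on $[0,1]^d$, observed with Gaussian errors. Under a bounded design density, a point mass in the derivative of a functional $\Lambda(f)$ forces the slow pointwise rate. We ask what remains of this obstruction when the design may be chosen. If $\Lambda$ is analytic in the supremum norm and $p>d/4$, one design distribution, depending on neither $f$ nor $n$, gives the rate $n^{-1/2}$. The reason is a domination theorem: the derivatives of $\Lambda$ have densities with respect to a single measure, uniformly bounded in $L^q$ whenever $1-1/q<2p/d$. This range is sharp, except possibly at its endpoint.

For $p\le d/4$, the best rate exponent that can be guaranteed for all analytic functionals is $3p/(2p+d)$ for designs fixed in advance and $4p/(4p+d)$ for sequential designs. Analyticity cannot be weakened to infinite differentiability: for every $p$ there is a $C^\infty$ functional for which no design fixed in advance improves on the pointwise exponent. When $p>d/4$, however, two stages of sampling estimate every $C^3$ functional at rate $n^{-1/2}$ with the optimal constant, the total variation of its derivative.

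## 1. Introduction

Suppose that we observe $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$, where $f$ has $p$ derivatives, and wish to estimate a functional $\Lambda(f)$. For $X_i$ drawn from a density on $[0,1]$ bounded above and below, Goldstein and Messer (1992) classified functionals by their derivative $T_f$. A *smooth* functional, for which $T_f$ has a bounded weight function, is estimable at rate $n^{-1/2}$ when $p$ is large enough. An *atomic* functional, for which $T_f$ contains a point evaluation, is in general no easier than a value of $f$. Their leading example is
$$\Lambda(f)=\int_0^1(f')^2,\qquad \tfrac12T_f(h)=f'(1)h(1)-f'(0)h(0)-\int_0^1f''h, \tag{1.1}$$
with optimal rate $n^{-p/(2p+1)}$.

The classification refers to Lebesgue measure only because the design does. The derivative in (1.1) has a bounded weight function with respect to any design that has a positive density and also puts mass at 0 and 1. This raises two questions. For which functionals does some design make the derivative smooth at every $f$? And what is gained by choosing the design in the light of the data?

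We consider mainly functionals that are differentiable in the supremum norm, so that $T_f$ is a measure. If that measure were known, one would sample from $|T_f|$. But it depends on $f$, and a design fixed in advance must serve the whole family $\{T_f\}$. We show that for analytic functionals on $[0,1]^d$ this is possible as soon as $p>d/4$. The main component of the design is $E|T_G|$, the average variation of the derivative at a rough random function $G$.

A heuristic calculation shows where $d/4$ comes from. Let $x$ and $y$ be the values of $f$ on two grids of $L$ points, let $J$ be a symmetric orthogonal Hadamard matrix, and put
$$\Lambda(f)=L^{-1}\sum_{a=1}^L y_a(Jx)_a^2. \tag{1.2}$$
This cubic is bounded on the unit ball of the supremum norm, uniformly in $L$. Smoothness allows $x$ to follow any sign pattern with amplitude $L^{-p/d}$. If it follows the $a$th column of $J$, the derivative has an atom of mass $L^{-2p/d}$ at the $a$th point of the second grid. A design fixed in advance must divide its observations among all $L$ points, at a cost in variance of $L^{1-4p/d}/n$. Our results say that, in the exponent, no analytic functional is worse than this one. Infinitely differentiable functionals can be much worse.

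Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Nemirovski (2000) developed the theory of smooth functionals under a given observation scheme. There the threshold $d/4$ and the exponent $4p/(4p+d)$ are familiar. From this work we take the device of expanding about a pilot estimate and estimating the multilinear terms without bias. These results do not yield root-$n$ estimation when the derivative is singular, and their lower bounds do not survive a free choice of design (Example 4). Chen and Gao (2025) obtain the slower rates that hold, under a given design density, when the derivative is carried by a submanifold.

Sampling in proportion to the absolute weights of a linear functional goes back to Elfving (1952). Tang, Banerjee and Michailidis (2011) and Belitser, Ghosal and van Zanten (2012) reach the rate $n^{-1/2}$ in two stages for two particular nonlinear functionals, a level point and the maximum. Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds for sequential treatment assignment. The constant in Theorem 4.3 is of the same kind. We know of no earlier treatment of designs fixed in advance for a general nonlinear functional with singular derivative.

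Aaronson and Ambainis (2018) showed that the Hadamard quadratic form is hard to evaluate from adaptive noiseless queries, and our sequential lower bound adapts their Gaussian construction to noisy data. Aaronson et al. (2016) apply Grothendieck's inequality to quadratic query problems, and Bravyi et al. (2021) evaluate higher-degree forms by sequential importance sampling. Our domination theorem combines an inequality of Cole and Gamelin (1986) with a covering by polydiscs like that of Cohen and DeVore (2016).

Section 2 describes the model and Section 3 the classes of functionals. The theorems are in Section 4, examples in Section 5 and proofs in Section 6. The Appendix lists the standard facts that we use.

## 2. Notation and model assumptions

Let $\mathscr C$ be the space of continuous real functions on $[0,1]^d$. We write $\|\cdot\|$ for the supremum norm and for the norms it induces on multilinear forms. For a measure, this is total variation. The $\ell_q$ norm of a vector is $|\cdot|_q$.

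Fix real $p>0$ and $M>0$, and put
$$\mathscr W=\{f:\|f\|_{C^p}\le M\},\qquad s=p/d.$$
Here $\|f\|_{C^p}$ bounds the derivatives of order less than $p$ and the Hölder constants, with exponent $p+1-\lceil p\rceil$, of those of highest order. The set $\mathscr W$ is convex and compact in $\mathscr C$.

**Assumption 2.1.** *We observe $Y_i=f(X_i)+\varepsilon_i$, $i\le n$, where $f\in\mathscr W$ and the $\varepsilon_i$ are independent standard normal. Each $X_i\in[0,1]^d$ is a function of the earlier observations and of an auxiliary random variable that is independent of the errors and whose law is free of $f$.*

Any such rule is a *sequential design*. It has *$k$ stages* if the observations fall into $k$ consecutive groups and each point depends on responses from earlier groups only. A one-stage design is called *static*. An example is *the design $\rho$*, in which the $X_i$ are independent with distribution $\rho$. Designs and estimators may depend on $\Lambda$, $p$, $M$ and $n$.

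The symbols $O_p$ and $o_p$ are uniform over $f\in\mathscr W$. Following Stone (1980), we call $\gamma$ *achievable* if $\hat\Lambda_n-\Lambda(f)=O_p(n^{-\gamma})$ for some sequence of estimators. Let $\gamma_{\rm stat}(\Lambda)$ and $\gamma_{\rm seq}(\Lambda)$ be the suprema of the exponents achievable with static and with sequential designs.

The letters $c$ and $C$ denote positive constants free of $f$ and $n$, and $\ell_n$ denotes a factor of the form $C(\log n)^C$. All three may change from line to line.

## 3. Classification and differentiability of functionals

**Definition 3.1.** $\Lambda$ is *of class $C^k$* if it is $k$ times continuously Fréchet differentiable on a neighborhood of $\mathscr W$ in $\mathscr C$. It is a *polynomial* if it is a finite sum of bounded multilinear forms evaluated at $(f,\dots,f)$. It is *analytic* if, for some $r>0$, it extends to a bounded holomorphic function on
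$$\mathscr U=\{g\in\mathscr C+i\mathscr C:\operatorname{dist}(g,\mathscr W)<r\}$$
that is real at real $g$.

Polynomials are analytic. By Cauchy's estimates, after halving $r$ we may assume that each derivative of an analytic functional is bounded on $\mathscr U$.

Write $T_g$, $B_g$ and $A_g$ for the first three derivatives at $g$, and identify $T_g$ with a signed measure. If $\Lambda$ is of class $C^4$, then uniformly for $g,\,g+h\in\mathscr W$,
$$\Lambda(g+h)=\Lambda(g)+T_g(h)+\tfrac12B_g(h,h)+\tfrac16A_g(h,h,h)+O(\|h\|^4). \tag{3.1}$$
In class $C^3$, the last two terms are replaced by $O(\|h\|^3)$.

**Definition 3.2.** $\Lambda$ is *$L^q$-smooth for the probability measure $\rho$* if $T_f=w_f\rho$ for every $f\in\mathscr W$ and $\sup_{f\in\mathscr W}\|w_f\|_{L^q(\rho)}<\infty$.

The smoothness condition of Goldstein and Messer corresponds to $q=\infty$ and Lebesgue measure. To include functionals such as (1.1), which involve derivatives of $f$, we also use a version of their expansion.

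**Definition 3.3.** Let $m<p$ be a nonnegative integer. $\Lambda$ is *of order $m$ with measure derivative* if there are finite signed measures $T_g$, with $g\mapsto\|T_g\|$ continuous on $\mathscr W$, such that uniformly for $g,\,g+h\in\mathscr W$,
$$\Lambda(g+h)=\Lambda(g)+T_g(h)+O\Big(\max_{|\alpha|\le m}\|D^\alpha h\|^2\Big).$$

## 4. Statement of results

The first theorem says that an analytic functional is atomic only relative to the wrong measure, provided $p$ is large enough.

**Theorem 4.1.** *If $\Lambda$ is analytic, there is a probability measure $\rho$ for which $\Lambda$ is $L^q$-smooth for every $q\in[1,\infty]$ with $1-1/q<2p/d$. In particular, the weights $w_f$ are bounded in $L^2(\rho)$ if $p>d/4$, and uniformly bounded if $p>d/2$.*

The next two theorems give the achievable rates.

**Theorem 4.2.** *If $\Lambda$ is analytic, there is a design $\rho$, not depending on $n$, under which*

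(a) *$\gamma=1/2$ is achievable if $p>d/4$;*

(b) *every $\gamma<3p/(2p+d)$ is achievable if $p\le d/4$.*

*For a polynomial of degree at most two, the bound in* (b) *may be replaced by $4p/(4p+d)$.*

**Theorem 4.3.** (a) *Suppose that $\Lambda$ is of class $C^3$ and $p>d/4$, or that $\Lambda$ is of order $m$ with measure derivative and $p>2m+d/2$. There are a two-stage design and an estimator such that*
$$\sqrt n\,(\hat\Lambda_n-\Lambda(f))=\|T_f\|Z_n+o_p(1),\qquad Z_n\sim N(0,1).$$

(b) *If $\Lambda$ is of class $C^4$ and $p\le d/4$, every $\gamma<4p/(4p+d)$ is achievable in three stages.*

(c) *Let $\|f\|_{C^p}<M$, and let $\Lambda$ be any functional with a directional derivative $T_f(h)$ for each $h\in C^\infty$. Put $\|T_f\|=\sup\{T_f(h):h\in C^\infty,\|h\|\le1\}\le\infty$. For all sequential designs, all estimators and all $u,\epsilon>0$,*
$$\liminf_n\sup_{g\in\mathscr W,\ \|g-f\|\le\epsilon}P_g\big(\sqrt n\,|\hat\Lambda_n-\Lambda(g)|>u\big)\ge P(\|T_f\|\,|Z|>u),\qquad Z\sim N(0,1).$$

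Part (c) shows that the constant in (a) is optimal. It also shows that no design gives the rate $n^{-1/2}$ when $\|T_f\|=\infty$, as for $\Lambda(f)=f'(x_0)$. This is why we restrict attention to derivatives that are measures.

**Theorem 4.4.** *For every $p$, $d$ and $M$ there are a quadratic polynomial $\Lambda_2$, a cubic polynomial $\Lambda_3$ and a functional $\Lambda_\infty$ of class $C^\infty$ such that*

(a) $\gamma_{\rm seq}(\Lambda_2)\le 4p/(4p+d)$;

(b) $\gamma_{\rm stat}(\Lambda_3)\le3p/(2p+d)$, *and $\Lambda_3$ is not $L^q$-smooth for any $\rho$ if $1-1/q>2p/d$;*

(c) $\gamma_{\rm stat}(\Lambda_\infty)\le p/(2p+d)$.

**Corollary 4.5.** *The infima of $\gamma_{\rm stat}$ and $\gamma_{\rm seq}$ over each class of functionals are as follows.*

| Class | Static designs | Sequential designs |
|---|---|---|
| Polynomials of degree at most 2 | $\frac12\wedge\frac{4p}{4p+d}$ | $\frac12\wedge\frac{4p}{4p+d}$ |
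| Polynomials of degree at most $k$, any $k\ge3$ | $\frac12\wedge\frac{3p}{2p+d}$ | $\frac12\wedge\frac{4p}{4p+d}$ |
| Analytic | $\frac12\wedge\frac{3p}{2p+d}$ | $\frac12\wedge\frac{4p}{4p+d}$ |
| $C^k$, any $4\le k\le\infty$ | $\frac{p}{2p+d}$ | $\frac12\wedge\frac{4p}{4p+d}$ |

Here the bound $1/2$ follows from Theorem 4.3(c) applied to $\Lambda(f)=f(0)$. The static exponent in the last row is approached by plugging in the estimate of Lemma 6.2. The remaining claims are Theorems 4.2–4.4.

**Remark.** The table describes the worst functional in each class, and a particular functional may be easier. Apart from the root-$n$ statements, we determine exponents only, and not logarithmic or other $n^{o(1)}$ factors. In particular, we do not decide whether $n^{-1/2}$ is always attained at $p=d/4$.

## 5. Examples

**Example 1** $[\Lambda(f)=\int_0^1(f')^2]$. Let $d=1$ and $p>5/2$. By (1.1), $\Lambda$ is of order 1 with measure derivative. Theorem 4.3 gives the rate $n^{-1/2}$ with optimal asymptotic variance
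$$4\Big(|f'(0)|+|f'(1)|+\int_0^1|f''|\Big)^2.$$
No boundary conditions on $f$ are needed.

**Example 2** $[\Lambda(f)=f(\kappa(f(0)))]$. Let $d=1$ and $p>5/2$, and let $\kappa:\mathbf R\to(1/2,1)$ be smooth with $\kappa'>0$. With $x_f=\kappa(f(0))$, Taylor's formula shows that $\Lambda$ is of order 1 with
$$T_f(h)=h(x_f)+f'(x_f)\kappa'(f(0))h(0).$$
Two stages therefore give the rate $n^{-1/2}$.

As $f$ ranges over small constants, $x_f$ sweeps out an interval. For any static design, some subinterval of length $b=n^{-1/(2p+1)}$ receives at most $Cnb$ points on average. A bump of height $cb^p$ there cannot be detected reliably, so $\gamma_{\rm stat}\le p/(2p+1)$.

**Example 3** [dissipated energy]. Let $\Omega\subset[0,1]^d$ be any open set and let $F\in H^{-1}(\Omega)$. Let $u_f\in H^1_0(\Omega)$ solve $-\operatorname{div}(e^f\nabla u_f)=F$, and put $\Lambda(f)=F(u_f)$. The Lax–Milgram theorem applies to complex $f$ within distance 1 of $\mathscr W$, and operator inversion is holomorphic. Hence $\Lambda$ is analytic. Its derivative is
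$$T_f=-e^f|\nabla u_f|^2\,dx,$$
and this weight need not be square integrable.

Nevertheless, for $p>d/4$ there is a fixed distribution of sites at which to measure the log-conductivity $f$ that gives the rate $n^{-1/2}$. For $p>d/2$, Theorem 4.1 shows that one integrable function dominates $|\nabla u_f|^2$ for all $f\in\mathscr W$. No regularity of $\Omega$ or $F$ is required.

**Example 4** $[\Lambda(f)=\int f^2]$. Take two observations at each of $n/2$ uniform points and average their products. This gives the rate $n^{-1/2}$ for every $p>0$. Thus the classical example for the threshold $d/4$ is no obstacle here, and a different quadratic is needed in Theorem 4.4(a).

**Example 5** [the functionals of Theorem 4.4]. Let $D_i=(1/(i+1),1/i)^d$ and $L_j=2^{jd}$. Inside $D_{2j}$ choose $2L_j$ disjoint open cubes, called cells, of side $b_j=2^{-j-1}/(2j(2j+1))$. Let $x_j(f)$ and $y_j(f)$ in $\mathbf R^{L_j}$ list the values of $f$ at the centers of the first and the last $L_j$ cells. Let $z_i(f)$ be its value at the center of $D_{2i-1}$.

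Let $J_j$ be the normalized Sylvester–Hadamard matrix of order $L_j$. It is symmetric and orthogonal, with entries $\pm L_j^{-1/2}$. Define
$$\Lambda_2=\sum_{j\ge1}\frac{x_j^TJ_jx_j}{j^2L_j},\qquad \Lambda_3=\sum_{j\ge1}\frac1{j^2L_j}\sum_ay_{ja}(J_jx_j)_a^2 .$$
Orthogonality shows that the associated multilinear forms are bounded.

Fix a smooth bump $\psi$, compactly supported in the open unit cube, with $0\le\psi\le1$ and value 1 at the center. There is $c_0\in(0,1]$ such that any finite sum of copies of $\psi$ on disjoint cubes, with heights at most $c_0(\text{side})^p$ in absolute value, lies in $\mathscr W$. Put
$$\alpha_j=c_0b_j^p\asymp j^{-2p}L_j^{-s},\qquad \beta_j=c_0(\text{side of }D_{2jd})^p\asymp j^{-2p}.$$

Let $\omega_{j1},\dots,\omega_{jL_j}$ enumerate $\{-1,1\}^{jd}$. Let $\chi$ be smooth, equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Define a smoothed "address function"
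$$\Lambda_\infty=\sum_{j\ge1}e^{-\sqrt j}\sum_ay_{ja}\prod_{i\le jd}\chi(\omega_{jai}z_i/\beta_j).$$
For fixed $j$, the products have disjoint supports. On bounded sets, each derivative of the inner sum is therefore bounded by a polynomial in $j$. Hence $\Lambda_\infty$ is of class $C^\infty$.

## 6. Proofs

We use the wavelets of the Appendix, with $N_l=2^{ld}$. When a vector $x\in\mathbf R^{I_l}$ appears as an argument of a multilinear form, it stands for $\sum_ax_a\phi_{la}$, and $e_a$ is a unit vector. The restriction of a form to given levels is called a *block*. By (A.1), its norm on the corresponding $\ell_\infty$ spaces is at most $C$ times the norm of the form.

In the achievability proofs, $g\in\mathscr W$ is a pilot estimate, and all moments are conditional on $g$. Put $h=f-g$, $\Delta=\|h\|$ and $\theta_l=(\sigma_{la}(h))_a$, so that
$$|\theta_l|_\infty\le\eta_l:=C\min(\Delta,N_l^{-s}).$$
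Subsamples are disjoint and have sizes $n'\ge n/\ell_n$.

We often truncate as follows. Let $k\le3$, let $t>0$, and let $H$ be a positive power of $n$. At most $\ell_n$ tuples of levels satisfy $N_{l_1}\cdots N_{l_k}\le H$, and summing over the others gives
$$\sum_{N_{l_1}\cdots N_{l_k}>H}(N_{l_1}\cdots N_{l_k})^{-t}\le\ell_nH^{-t}. \tag{6.1}$$

For a positive probability vector $\lambda$ on $I_l$, let $\rho_\lambda=\sum_a\lambda_a|\sigma_{la}|$. This measure has mass at most $C$.

**Lemma 6.1.** *Under the design $\rho$, for a signed measure $\mu\ll\rho$, the estimator*
$$\frac1{n'}\sum_i\frac{d\mu}{d\rho}(X_i)\,(Y_i-g(X_i))$$
*is unbiased for $\mu(h)$ and has variance at most $C\|d\mu/d\rho\|^2_{L^2(\rho)}/n'$. If $\rho\ge\omega\rho_\lambda$, the resulting estimator $\hat\theta_l$ of $\theta_l$ satisfies*
$$\operatorname{Cov}\hat\theta_l\preceq C(\omega n')^{-1}\operatorname{diag}(1/\lambda_a).$$

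**Proof.** The residual has conditional mean $h(X_i)$ and bounded second moment, which gives the first claim. With $u_a=d\sigma_{la}/d\rho$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_a v_au_a\Big)^2\le\Big(\sum_a v_a^2|u_a|/\lambda_a\Big)\Big(\sum_a\lambda_a|u_a|\Big)\le\omega^{-1}\sum_a v_a^2|u_a|/\lambda_a.$$
Integrate with respect to $\rho$ and use $\|\sigma_{la}\|\le C$. □

If $\xi_1,\dots,\xi_k$ are independent and centered with $\operatorname{Cov}\xi_i\preceq\kappa\operatorname{diag}(1/\lambda^i_a)$, then any $k$-linear form $Q$ satisfies
$$EQ(\xi_1,\dots,\xi_k)^2\le\kappa^k\sum_{a_1,\dots,a_k}\frac{Q(e_{a_1},\dots,e_{a_k})^2}{\lambda^1_{a_1}\cdots\lambda^k_{a_k}}. \tag{6.2}$$
We shall always use this with $\kappa=\ell_n/n$.

**Lemma 6.2.** *If $\rho$ dominates a positive multiple of Lebesgue measure, there is an estimate $g$, with values in a finite subset of $\mathscr W$, such that $\Delta=O_p(\ell_nn^{-s/(1+2s)})$.*

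**Proof.** Estimate the coefficients of $f$ as in Lemma 6.1, with 0 in place of $g$, for $N_l\le n^{1/(1+2s)}$. Here $|u_a|\le CN_l$ and $\int u_a^2\,d\rho\le CN_l$. By Bernstein's inequality, with probability tending to one every error at every such level is at most $C(N_l\log n/n')^{1/2}$. By (A.1) and (A.2), the truncated series has the stated accuracy. Replace it by the nearest point of a finite $n^{-1}$-net of $\mathscr W$. □

The key lemma expands an analytic function of $g$ into terms that obey two bounds. One is uniform. The other is an average over a random function that does not depend on $g$.

**Lemma 6.3.** *Fix $0<t<s$. There is a random element $G$ of $\mathscr U$ with the following property. For each $g\in\mathscr W$ there are linear maps $\Phi\mapsto\Phi^{[j]}(g)$, $j\ge0$, on the bounded holomorphic functions on $\mathscr U$, such that $\Phi(g)=\sum_j\Phi^{[j]}(g)$ and*
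$$|\Phi^{[j]}(g)|\le N_j^{-t}\sup_{\mathscr U}|\Phi|,\qquad|\Phi^{[j]}(g)|\le CN_j^{1/2-t}E|\Phi(G)|. \tag{6.3}$$
*The constant is free of $g$, $j$ and $\Phi$. If $\Phi$ is real at real functions, then $\Phi^{[j]}(g)$ is real.*

**Proof.** Put $r_l=r/(4C_0(l+1)^2)$. For $g_0\in\mathscr W$, define
$$g_0[z]=g_0+\sum_lr_l\sum_az_{la}\phi_{la}.$$
By (A.1), this lies in $\mathscr U$ whenever all $|z_{la}|\le2$.

There is a finite set $\mathscr N\subset\mathscr W$ such that every $g\in\mathscr W$ has a $g_0\in\mathscr N$ with
$$|\sigma_{la}(g-g_0)|\le\frac{r_lN_l^{-t}}{2(l+1)}\qquad\text{for all }l,a. \tag{6.4}$$
Indeed, since $t<s$, (6.4) holds automatically for large $l$ by (A.2). For the remaining levels it holds when $\mathscr N$ is a sufficiently fine net.

Let $G=G_0[U]$, where $G_0$ is uniform on $\mathscr N$, the $U_{la}$ are uniform on the unit circle, and all are independent.

Given $g$, choose $g_0$ as in (6.4), and put
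$$z_{la}(\zeta)=\zeta^l\sigma_{la}(g-g_0)/r_l,\qquad\varphi(\zeta)=\Phi(g_0[z(\zeta)]).$$
For $|\zeta|\le2^{dt}$ we have $|z_{la}(\zeta)|\le1/2$. Thus $\varphi$ is holomorphic in this disc and continuous on its closure, and $\varphi(1)=\Phi(g)$. Let $\Phi^{[j]}(g)$ be its $j$th Taylor coefficient at 0. Cauchy's estimate on $|\zeta|=2^{dt}$ gives the first bound.

On the smaller circle $|\zeta|=2^{d(t-1/2)}$, (6.4) gives $|z_{la}(\zeta)|\le N_l^{-1/2}/(2(l+1))$. Hence $\sum_{l,a}|z_{la}(\zeta)|^2\le C$ and $\prod_{l,a}(1-|z_{la}(\zeta)|^2)^{-1}\le C$. Apply (A.3) to the coordinates up to a given level, with the others set to zero, and let that level tend to infinity. Bounded convergence yields
$$|\varphi(\zeta)|\le CE|\Phi(g_0[U])|\le C|\mathscr N|\,E|\Phi(G)|.$$
Cauchy's estimate on this circle gives the second bound. □

**Proof of Theorem 4.1.** Fix $t<s$ and let $\nu=E|T_G|$, a finite positive measure. For $v\in\mathscr C$, apply Lemma 6.3 to $\Phi(g)=T_g(v)$. By linearity in $v$, we obtain $T_g=\sum_jT_g^{[j]}$, where the signed measures $T_g^{[j]}$ satisfy
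$$\|T_g^{[j]}\|\le CN_j^{-t},\qquad|T_g^{[j]}(v)|\le CN_j^{1/2-t}\int|v|\,d\nu.$$
If $\rho\ge c\nu$, then $T_g^{[j]}=w_j\rho$ with $\|w_j\|_{L^1(\rho)}\le CN_j^{-t}$ and $|w_j|\le CN_j^{1/2-t}$. Therefore
$$\|w_j\|_{L^q(\rho)}\le CN_j^{(1-1/q)/2-t}, \tag{6.5}$$
uniformly in $g$. This is summable in $j$ when $1-1/q<2t$. A countable mixture over a sequence $t\uparrow s$ gives one $\rho$ for the whole range of $q$. □

A single known bilinear form can be handled by Grothendieck's theorem.

**Lemma 6.4.** *For every bounded bilinear form $B$ there is a probability measure $\rho_B$, free of $n$, such that under any design $\rho\ge c\rho_B$ one can estimate $B(h,h)$ with root mean squared error at most*
$$\ell_n\|B\|\big(n^{-4s/(1+4s)}+\Delta n^{-1/2}\big).$$

**Proof.** Assume $\|B\|=1$. For the block $(l,k)$, let $\lambda$ and $\lambda'$ be the vectors in (A.4). Choose $\rho_B$ to dominate $c(l+k+1)^{-3}(\rho_\lambda+\rho_{\lambda'})$ for all blocks. This is possible because the weights are summable.

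Let $H=n^{4/(1+4s)}$. Use the sum of $B(\hat\theta_l,\hat\theta_k')$ over $N_lN_k\le H$, where the two coefficient estimates come from independent subsamples. By (6.1), the bias is at most $\ell_nH^{-s}$.

The error in a retained block is $B(\xi,\theta_k)+B(\theta_l,\xi')+B(\xi,\xi')$, where $\xi$ and $\xi'$ are the coefficient errors. By (6.2) and (A.5), the first two terms have second moments at most $\ell_n\Delta^2/n$. Taking $y=e_b$ in (A.5) and summing over $b$, and then exchanging the two arguments, gives
$$\sum_{a,b}\frac{B(e_a,e_b)^2}{\lambda_a\lambda_b'}\le C\min(N_l,N_k)\le CH^{1/2}.$$
So the third term has second moment at most $\ell_nn^{-2}H^{1/2}=\ell_nH^{-2s}$. Add the root mean squared errors of the $\ell_n$ blocks. □

**Proof of Theorem 4.2.** Fix $t<s$, with $t>1/4$ in case (a). In case (b), automatically $t<1/4$. We construct a design giving error $O_p(n^{-1/2})$ in case (a) and $O_p(\ell_nn^{-3t/(1+2t)})$ in case (b). Only lower bounds on the measure $\rho$ are used, so a mixture over $t\uparrow s$ then completes case (b).

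*The design.* For levels $l,k$ and $a\in I_l$, put
$$\pi_a^{lk}=E\Big(\sum_{b\in I_k}|B_G(\phi_{la},\phi_{kb})|^2\Big)^{1/2}.$$
By (A.6), $\sum_a\pi^{lk}_a\le C$. Choose probability vectors with $\lambda_a^{lk}\ge c(\pi_a^{lk}+N_l^{-1})$. Let $\rho$ dominate positive multiples of Lebesgue measure and of $\nu$, and let it dominate $c(l+k+1)^{-3}\rho_{\lambda^{lk}}$ for all $l,k$.

Split the sample into four equal parts. The first gives a pilot $g$ with $\Delta=O_p(n^{-t/(1+2t)})$. By (3.1), it suffices to estimate $T_g(h)$ and $B_g(h,h)$, since the remainder is $O_p(n^{-3t/(1+2t)})$. Note that $3t/(1+2t)>1/2$ exactly when $t>1/4$.

*The linear term.* Apply Lemma 6.1, with the second part, to the sum of the $T_g^{[j]}$ over $N_j\le n^{2/(1+2t)}$. The bias is at most $C\Delta n^{-2t/(1+2t)}$. By (6.5), the standard deviation is at most $Cn^{-1/2}\sum N_j^{1/4-t}$, the sum being over the retained $j$. This is $O(n^{-1/2})$ in case (a) and $O(n^{-3t/(1+2t)})$ in case (b).

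*The quadratic term.* Lemma 6.3 gives $B_g=\sum_jB_g^{[j]}$, with symmetric forms satisfying $\|B_g^{[j]}\|\le CN_j^{-t}$. Let $H=n^{3/(1+2t)}$ and use
$$\sum_{N_lN_kN_j\le H}B_g^{[j]}(\hat\theta_l,\hat\theta_k'),$$
with coefficient estimates from the third and fourth parts. By (6.1), the bias is at most $\ell_nH^{-t}$.

Fix a retained triple. Let $B$ be the matrix of the $(l,k)$ block of $B_g^{[j]}$, with rows $B_a$. Write $\lambda=\lambda^{lk}$ and $\lambda'=\lambda^{kl}$. Apply the second bound in (6.3) to $\Phi(g)=B_g(e_a,y)$ and take the supremum over real $y$ with $|y|_2=1$. Together with (A.6), this gives
$$|B_a|_2\le CN_j^{1/2-t}\lambda_a,\qquad\sum_a|B_a|_2\le CN_j^{-t}.$$
Since $\lambda_b'\ge c/N_k$, it follows that
$$\sum_{a,b}\frac{B_{ab}^2}{\lambda_a\lambda_b'}\le CN_kN_j^{1/2-2t}.$$
By symmetry, $N_k$ may be replaced by $\min(N_l,N_k)$. The sum is thus at most $CH^{1/2}$, and (6.2) gives
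$$EB(\xi,\xi')^2\le\ell_nn^{-2}H^{1/2}=\ell_nn^{-(1+8t)/(2+4t)}.$$
In case (a) the exponent $(1+8t)/(2+4t)$ exceeds 1. In case (b) the bound is at most $\ell_nH^{-2t}$.

For the mixed term, put $v=B\theta_k$. Then $|v|_1\le C\eta_kN_j^{-t}$ and $|v_a|\le C\eta_kN_k^{1/2}|B_a|_2$. Using also $\lambda_a\ge c/N_l$, we find
$$\frac{|v_a|}{\lambda_a}\le C\eta_kN_j^{-t}K,\qquad K=\min\{N_l,(N_kN_j)^{1/2}\}.$$
Hence
$$EB(\xi,\theta_k)^2\le\ell_nn^{-1}\eta_k^2N_j^{-2t}K. \tag{6.6}$$

In case (a), $\eta_k^2N_j^{-2t}K\le\eta_k^2N_k^{1/2}\le C\Delta^{2-1/(2s)}$. Since $s>1/4$, this is $O_p$ of a negative power of $n$.

In case (b), $K^3\le H$ and $\eta_k^2N_j^{-2t}\le C(N_kN_j)^{-2t}\le CK^{-4t}$. So (6.6) is at most
$$\ell_nn^{-1}H^{(1-4t)/3}=\ell_nH^{-2t}.$$

The term $B(\theta_l,\xi')$ is treated in the same way. Summing over the $\ell_n$ triples, the error in the quadratic term is $o_p(n^{-1/2})$ in case (a) and $O_p(\ell_nH^{-t})$ in case (b).

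Finally, for a polynomial of degree at most two, take $g=0$ and let $\rho$ dominate multiples of $|T_0|$ and $\rho_{B_0}$. The last assertion follows from Lemmas 6.1 and 6.4. □

For trilinear forms, a further stage of sampling removes the terms that limit a static design.

**Lemma 6.5.** *If $s\le1/4$ and $A$ is a bounded trilinear form, then $A(h,h,h)$ can be estimated in two stages with root mean squared error at most $\ell_n\|A\|n^{-4s/(1+4s)}$.*

**Proof.** Assume $\|A\|=1$, and let $H=n^{4/(1+4s)}$. Then
$$n=H^{1/4+s},\qquad H^{1/4}\le n\le H^{1/2},\qquad n^{-2}H^{1/2}=H^{-2s}.$$
By (6.1), it suffices to treat one block with sizes $K_i=N_{l_i}$ and $K_1K_2K_3\le H$, using subsamples of its own. Write $x_i=\theta_{l_i}$, so that $|x_i|_\infty\le CK_i^{-s}$. We need mean squared error at most $\ell_nH^{-2s}$.

*Choice of weights.* For each sign vector $\epsilon$, let $\lambda^\epsilon$ be the first Grothendieck vector of the form $A(\cdot,\epsilon,\cdot)$. Let $\bar\lambda=E\lambda^\epsilon$ for uniformly distributed $\epsilon$. The Khintchine and Cauchy–Schwarz inequalities give
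$$\sum_bA(e_a,e_b,z)^2\le2\big(E|A(e_a,\epsilon,z)|\big)^2\le2\bar\lambda_aE\big[A(e_a,\epsilon,z)^2/\lambda_a^\epsilon\big].$$
Divide by $\bar\lambda_a$, sum over $a$ and use (A.5). Repeat this for each ordering of the arguments, and mix the resulting vectors with uniform ones. We obtain probability vectors $\lambda^i$ with $\lambda^i_a\ge c/K_i$ such that
$$\sum_{a,b}A(e_a,e_b,z)^2/\lambda_a^1\le C|z|_\infty^2\qquad\text{for all }z, \tag{6.7}$$
and likewise for every permutation of the arguments. Averaging over sign vectors $z$ gives
$$\sum_{a,b,b'}A(e_a,e_b,e_{b'})^2/\lambda_a^1\le C. \tag{6.8}$$

*First stage.* Sample from the normalized measures $\rho_{\lambda^i}$ to obtain independent estimates $\hat x_i=x_i+\xi_i$. For $S\subset\{1,2,3\}$, let $A_S$ be the value of $A$ with $\xi_i$ in the arguments $i\in S$ and $x_i$ in the others. By (6.2), (6.7), (6.8) and their permutations,
$$EA_{\{1,2\}}^2\le\ell_nn^{-2}\min(K_1,K_2)\le\ell_nH^{-2s},$$
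$$EA_{\{1,2,3\}}^2\le\ell_nn^{-3}H^{2/3}\le\ell_nH^{-2s}.$$
In the second line we used (6.8) for the argument of largest size. Thus all terms with $|S|\ge2$ are acceptable.

Let $K_*=\min_iK_i$. We claim that
$$\sum_aA(e_a,x_2,x_3)^2/\lambda_a^1\le CK_*|x_2|_\infty^2|x_3|^2_\infty.$$
The bound with $K_1$ follows from $\lambda_a^1\ge c/K_1$ and the boundedness of $A$. The bounds with $K_2$ and $K_3$ follow from (6.7) and the Cauchy–Schwarz inequality. Hence $EA_S^2\le\ell_nn^{-1}K_*^{1-4s}$ when $|S|=1$. If $K_*\le H^{1/4}$, this is at most $\ell_nH^{-2s}$, and we use $A(\hat x_1,\hat x_2,\hat x_3)$.

*Second stage.* Suppose $K_*>H^{1/4}$. Then every $K_i\le H^{1/2}$, and every product of two sizes is at most $H^{3/4}$.

Put $v_a=A(e_a,\hat x_2,\hat x_3)$ and $\mu=\sum_av_a\sigma_{l_1a}$. Sampling from $|\mu|/\|\mu\|$ gives an estimator $V_1$ with conditional mean $A(x_1,\hat x_2,\hat x_3)$ and conditional variance at most $\ell_n|v|_1^2/n$. If $\mu=0$, take $V_1=0$.

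Expand $v$ into four terms. The term without noise has bounded $\ell_1$ norm. For the other three, use $|u|_1^2\le\sum_a u_a^2/\lambda_a^1$ with (6.2), (6.7) and (6.8). This gives
$$E|v|_1^2\le\ell_n\Big(1+\frac{K_2+K_3}n+\frac{K_2K_3}{n^2}\Big)\le\ell_n\frac{H^{1/2}}n.$$
So the expected conditional variance is at most $\ell_nH^{-2s}$.

Define $V_2$ and $V_3$ in the same way, and use $V_1+V_2+V_3-2A(\hat x_1,\hat x_2,\hat x_3)$. Given the first stage, its mean is $\sum_S(1-|S|)A_S$. The term with $S=\varnothing$ is the target, those with $|S|=1$ vanish, and the rest were bounded above. □

**Proof of Theorem 4.3.** *Achievability.* Use $\lfloor n/\log n\rfloor$ uniform points for the pilot $g$.

Suppose first that $\Lambda$ is of class $C^3$ and $s>1/4$. In the second stage, use the same number of points to estimate $B_g(h,h)$ by Lemma 6.4. Both this error and the remainder $O(\Delta^3)$ are $o_p(n^{-1/2})$.

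In the order-$m$ case, omit the quadratic term. The interpolation inequality for derivatives bounds the remainder by $C\Delta^{2(1-m/p)}$. This is $o_p(n^{-1/2})$ when $p>2m+d/2$.

Draw the remaining $n'\sim n$ points from $|T_g|/\|T_g\|$, and let $S=dT_g/d|T_g|\in\{-1,1\}$. If $T_g=0$, use any distribution and $S=1$. The estimator of Lemma 6.1 is
$$\frac{\|T_g\|}{n'}\sum_iS(X_i)(Y_i-g(X_i))=T_g(h)+\frac{\|T_g\|}{\sqrt{n'}}Z_n+O_p(\Delta n^{-1/2}),$$
where $Z_n=\sum_iS(X_i)\varepsilon_i/\sqrt{n'}$ is standard normal. Since $g\mapsto\|T_g\|$ is uniformly continuous on $\mathscr W$, part (a) follows.

For (b), estimate the three terms of (3.1) on separate subsamples by Lemmas 6.1, 6.4 and 6.5. With the pilot, this takes three stages. The remainder is $O_p(\ell_nn^{-4s/(1+2s)})$, which is negligible.

*Upper bound to the rate.* We may assume $\|T_f\|>0$. Fix $h\in C^\infty$ with $\|h\|\le1$ and $a=T_f(h)>0$. For $|v|\le R$ and large $n$, the function $f_v=f+vn^{-1/2}h$ lies in $\mathscr W$ within distance $\epsilon$ of $f$. Moreover, $\sqrt n(\Lambda(f_v)-\Lambda(f))=av+o(1)$ uniformly in $|v|\le R$.

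Given independent $V_i\sim N(vn^{-1/2},1)$, we can simulate any sequential experiment under $f_v$ by setting
$$Y_i=f(X_i)+h(X_i)V_i+(1-h(X_i)^2)^{1/2}\varepsilon_i',$$
with auxiliary standard normal $\varepsilon_i'$. By sufficiency, an estimator of $\Lambda$ thus yields a randomized estimator of $v$ from one $N(v,1)$ observation.

As $R\to\infty$, the minimax probability of an error exceeding $u'$ in that problem tends to $P(|Z|>u')$. The lower limit in (c) is therefore at least $P(a|Z|>u)$. Now let $a\to\|T_f\|$. □

**Proof of Theorem 4.4.** We use the functionals of Example 5 and write $L=L_j$, $J=J_j$.

*Static designs.* Let $j$ be the least integer with $L\ge n^{1/(1+2s)}$. Among the $L$ cells defining $y_j$, some cell $a$ receives at most $n/L$ design points in expectation. Let $\psi_a$ be the unit bump on that cell.

For $\Lambda_3$, let $f_0$ be the sum of bumps on the first $L$ cells with $x_j(f_0)=\alpha_j\sqrt L\,Je_a$. These heights are $\pm\alpha_j$. For $\Lambda_\infty$, let $f_0$ be the sum of bumps on the cubes $D_{2i-1}$ with $z_i(f_0)=\beta_j\omega_{jai}$, $i\le jd$. In both cases put $f_1=f_0+\alpha_j\psi_a$. Both $f_0$ and $f_1$ lie in $\mathscr W$.

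Because the design is static, the Kullback–Leibler divergence between the two experiments is at most $n\alpha_j^2/(2L)$, which tends to zero. On the other hand,
$$\Lambda_3(f_1)-\Lambda_3(f_0)=j^{-2}\alpha_j^3=n^{-3s/(1+2s)-o(1)},$$
$$\Lambda_\infty(f_1)-\Lambda_\infty(f_0)=e^{-\sqrt j}\alpha_j=n^{-s/(1+2s)-o(1)}.$$
A larger achievable exponent would give a consistent test between $f_0$ and $f_1$. This proves the rate bounds in (b) and (c).

If $\Lambda_3$ is $L^q$-smooth for $\rho$, choose instead a cell $a$ of $\rho$-measure at most $1/L$. Hölder's inequality gives
$$j^{-2}\alpha_j^2=T_{f_0}(\psi_a)\le CL^{-(1-1/q)}.$$
Letting $j\to\infty$ shows that $1-1/q\le2s$.

*Sequential designs.* Now let $j$ be the least integer with $L\ge n^{2/(1+4s)}$. Put $\eta=\alpha_j/j$ and $\tau=n\eta^2$. Since $\alpha_j\le L^{-s}$, we have $\tau\le\sqrt L/j^2$.

Let $f$ be the sum of bumps of heights $\eta u_a$ on the cells defining $x_j$. Under hypothesis $k\in\{0,1\}$, let $u\sim N(0,\Sigma_k)$, where $\Sigma_k=I+kJ/2$. Since $|u|_\infty=O_p(\sqrt j)$, we have $f\in\mathscr W$ with probability tending to one.

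The variable $u^TJu/L$ has mean $k/2+O(L^{-1/2})$ and variance $O(L^{-1})$. The two hypotheses therefore separate $\Lambda_2(f)$ by order
$$j^{-2}\eta^2=n^{-4s/(1+4s)-o(1)}.$$
It remains to show that the laws $P_0$ and $P_1$ of the data satisfy $\mathrm{KL}(P_0\|P_1)\to0$.

Each observation has the form $Y_i=c_iu_{a_i}+\varepsilon_i$, where $|c_i|\le\eta$ and $(a_i,c_i)$ is determined by the past and the auxiliary randomization. At any given time, put
$$D=\sum_i c_i^2e_{a_i}e_{a_i}^T,\qquad S=\sum_i c_iY_ie_{a_i},\qquad R_k=(\Sigma_k^{-1}+D)^{-1},$$
where the sums run over the observations made so far. Under hypothesis $k$, the posterior law of $u$ is $N(R_kS,R_k)$. We claim that
$$|(R_1-R_0)v|_\infty\le|JR_0v|_\infty\qquad\text{for all }v. \tag{6.9}$$

To see this, let $V=I-R_0=R_0D$. It is diagonal, with entries in $[0,1]$ and trace at most $\tau$. Hence $|JVx|_\infty\le\tau L^{-1/2}|x|_\infty\le|x|_\infty$ for all $x$. The vector $y=\Sigma_1^{-1}R_1v$ satisfies
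$$y+\tfrac12VJy=R_0v,\qquad R_1v=y+\tfrac12Jy.$$
Multiplying the first identity by $J$ gives $|Jy|_\infty\le2|JR_0v|_\infty$. Subtracting the identities gives $(R_1-R_0)v=\frac12(I-V)Jy$. This proves (6.9).

Apply (6.9) with $v=S$ and with $v=e_a$. The two normal predictive laws of the next response have means differing by at most $\eta|JR_0S|_\infty$. Their variances are at least 1 and differ by at most $\eta^2L^{-1/2}$. Their divergence is consequently at most
$$\eta^2|JR_0S|_\infty^2+\eta^4/L.$$

Under $P_0$, an observation changes one coordinate of the posterior mean $R_0S$. The increment is conditionally centered normal with variance at most $\eta^2$. Each coordinate of $JR_0S$ is therefore a sub-Gaussian martingale with variance proxy at most $\tau/L$. It follows that $E_0|JR_0S|_\infty^2\le C\tau j/L$ at every time. The chain rule now gives
$$\mathrm{KL}(P_0\|P_1)\le C\tau^2j/L\le Cj^{-3}\to0,$$
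which proves (a). □

## APPENDIX

**A.1. Wavelets.** Take tensor products of the boundary-corrected wavelets of Cohen, Daubechies and Vial (1993), with regularity exceeding $p$; see Giné and Nickl (2016), Section 4.3. Number the levels from 0, and include the scaling functions in level 0. Normalize the basis functions in $L^\infty$ and their duals in $L^1$.

This gives index sets $I_l$ with $|I_l|\asymp N_l$, continuous functions $\phi_{la}$, and signed measures $\sigma_{la}$ with Lebesgue densities bounded by $C_0N_l$. For real or complex $x$,
$$\Big\|\sum_ax_a\phi_{la}\Big\|\le C_0|x|_\infty,\qquad\|\sigma_{la}\|\le C_0. \tag{A.1}$$
For $f\in\mathscr W$, with uniform convergence of the series,
$$|\sigma_{la}(f)|\le CN_l^{-s},\qquad f=\sum_l\sum_a\sigma_{la}(f)\phi_{la}. \tag{A.2}$$

**A.2. Inequalities.** Let $\varphi$ be holomorphic near the closed unit polydisc in $\mathbf C^N$, and let $U$ be uniform on the torus. For $z$ in the open polydisc [Cole and Gamelin (1986)],
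$$|\varphi(z)|\le\prod_i(1-|z_i|^2)^{-1}E|\varphi(U)|. \tag{A.3}$$
This follows by iterating the one-variable identity
$$(1-|z|^2)\varphi(z)=\frac1{2\pi i}\oint_{|\zeta|=1}\varphi(\zeta)\frac{1-\bar z\zeta}{\zeta-z}\,d\zeta,$$
in which the fraction has modulus one.

Let $B$ be a real matrix with $|B(x,y)|\le\|B\||x|_\infty|y|_\infty$. Grothendieck's theorem [see Pisier (2012)] gives probability vectors $\lambda$ and $\lambda'$ such that
$$|B(x,y)|\le4\|B\|\Big(\sum_a\lambda_ax_a^2\Big)^{1/2}\Big(\sum_b\lambda_b'y_b^2\Big)^{1/2}. \tag{A.4}$$
The constant 4 allows for mixing with uniform vectors, so we may take all entries positive. By duality,
$$\sum_aB(e_a,y)^2/\lambda_a\le16\|B\|^2\sum_b\lambda_b'y_b^2\le16\|B\|^2|y|_\infty^2, \tag{A.5}$$
and similarly with the arguments exchanged.

Finally, Khintchine's inequality applied to each row gives Littlewood's inequality: for real or complex $B$,
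$$\sum_a\Big(\sum_b|B_{ab}|^2\Big)^{1/2}\le C\|B\|. \tag{A.6}$$
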